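# Counting the candidates left by a discrimination function

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain and Sharma characterized identification of r.e. languages from positive data by computable numberings with a discrimination function. This function reduces the search for a grammar to finitely many candidates. They gave a similar characterization for machines that receive an upper bound on the minimal grammar, but whose final conjecture may not depend on the bound.

We determine how many candidates are needed. Without additional information two always suffice, and one suffices exactly for the conservatively identifiable classes. With additional information three always suffice, and two do not. For infinite languages the respective numbers are one and two.

The bound three relies on the negative information in the discriminating sets. Without that information there is no finite bound. Accordingly, the number of overgeneralizing conjectures yields an infinite hierarchy when the final conjecture must be independent of the given bound. A single such conjecture suffices when no bound is given, and also when dependence on the bound is allowed.

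## 1 Introduction

In Gold's model [8], a machine reads an enumeration of an r.e. language and conjectures a grammar after each item. It identifies the language if, on every enumeration, its conjectures converge to a correct grammar. The identifiable classes form **TxtEx**. If the machine also receives an upper bound on the minimal grammar, one obtains **TxtBex**. If its final conjecture must be the same for all valid bounds, one obtains the intermediate criterion **TxtUniBex** [10].

Following work of Freivalds, Kinber, and Wiehagen [3] on functions, Jain and Sharma [11] described **TxtEx** and **TxtUniBex** without reference to machines. A class is identifiable exactly when it has an *effectively subdiscrete* numbering. Such a numbering is 1–1 on infinite languages, and a discrimination function attaches a finite set to each of its indices. Given a long enough initial part of a language of the class, these sets rule out all but finitely many indices. We call the remaining indices *candidates*. For **TxtUniBex** there is a weak version of this notion, in which the discrimination function also receives the bound.

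How many candidates must remain? The constructions in [11] give no bound that is uniform over the class, and the question does not seem to have been raised. One might expect an infinite hierarchy. The answer is as follows.

(a) For **TxtEx**, two candidates always suffice, with only one on infinite languages. One candidate suffices throughout exactly for the conservatively identifiable classes.

(b) For **TxtUniBex**, three candidates always suffice, with only two on infinite languages. Neither number can be lowered.

A wrong candidate is related to an *overgeneralization*, that is, a conjecture for a proper superset of the target. It follows from (a) that **TxtEx**-machines and **TxtBex**-machines need at most one overgeneralization per target. The criterion between them behaves differently, in spite of (b).

(c) For **TxtUniBex**, one overgeneralization suffices on infinite languages and may be necessary there. On finite languages, each further overgeneralization allows more classes to be identified, and some class admits no finite bound.

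Results (b) and (c) are compatible because a discriminating set also says which small numbers are absent from the language. We show that the bound three cannot be replaced by any constant if this information is ignored.

The closest earlier results concern machines without additional information. Jain and Stephan [12] proved that each class in **TxtEx** is identifiable in some Friedberg numbering. That result removes repeated grammars, but does not bound the wrong ones. Angluin [1] showed that conservativeness is restrictive. Kötzing and Palenta [14], continuing work of Kinber and Stephan [13], proved that conservativeness has the same power as never overgeneralizing. They also proved that overgeneralization of infinite targets can always be avoided. Result (a) adds the optimal bound for finite targets. Our main results are (b) and (c). For a different quantitative study of learning helped by indices, see [7].

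Several ingredients of the proofs are borrowed. Cutting off a conjecture when a machine is seen to change its mind is the method of [6, 11]. Letting the size of the data stand in for time is familiar from set-driven learning of infinite languages [15]. Giving priority to the smaller of two similar enumerations goes back to Friedberg [5]. Our lower bounds use languages with large minimal grammars, a device familiar from the study of size bounds as information [4, 9, 10].

Sections 2 and 3 fix notation and definitions. Section 4 proves (a), and Section 5 proves (b) and (c).

## 2 Notation

We follow [16] for recursion theory. $N$ is the set of natural numbers, and $N_m=\{x \mid x\le m\}$. The symbols $\subset$ and $\supset$ denote proper inclusion, and $\triangle$ denotes symmetric difference. We put $\max(\emptyset)=0$ and $\min(\emptyset)=\infty$. The finite set with canonical index $s$ is $D_s$. Finite objects are identified with their codes, and $\langle\cdot,\cdot\rangle$ is a recursive pairing bijection. The set $\{\langle e,x\rangle\mid x\in N\}$ is called *column $e$*.

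A *numbering* is a partial recursive function $\psi$ of two arguments, and $W^\psi_j$ is the domain of $\lambda x.\psi(j,x)$. We omit the superscript for a fixed acceptable numbering $\varphi$, whose indices we call *grammars*. The least grammar for $L$ is $\mathrm{MinGram}(L)$. The part of $W^\psi_j$ enumerated by stage $s$ is $W^\psi_{j,s}$. We shall often use the convention that $W^\psi_{j,s}\subseteq N_s$.

For finite $B$, we write $B\sqsubseteq X$ if $B=X\cap N_{\max(B)}$. If $X\not\subseteq N_r$, let
$$\mathrm{head}_r(X)=X\cap N_x,\qquad\text{where } x=\min(X-N_r).$$
If $\mathrm{head}_r(X)\subseteq E\subseteq X$, then $\mathrm{head}_r(E)=\mathrm{head}_r(X)$. Finally, for $r\le s$, let
$$\mathrm{Box}(c,r,s)=\{(D,t)\mid W_{c,r}\subseteq D\subseteq W_{c,s}\ \wedge\ r\le t\le s\}.$$
This finite set grows with $s$, and it has one element when $s=r$.

## 3 Preliminaries

A *text* $T$ is an infinite sequence over $N\cup\{\#\}$. It is a text for $L$ if $\mathrm{content}(T)$, the set of numbers occurring in it, equals $L$. Its first $t$ items form $T[t]$. The letters $\sigma,\tau$ denote finite sequences, and $\sigma\subseteq\tau$ means that $\tau$ extends $\sigma$. A *machine* is a total recursive function of $\sigma$, or of a number $b$ and $\sigma$.

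**Definition 1** [8, 10]

(a) $\mathbf M$ **TxtEx**-*identifies* $L$ if, for every text $T$ for $L$, the values $\mathbf M(T[t])$ converge to a grammar for $L$.

(b) $\mathbf M$ **TxtBex**-*identifies* $L$ if $\mathbf M(b,\cdot)$ **TxtEx**-identifies $L$ for every $b\ge\mathrm{MinGram}(L)$.

(c) $\mathbf M$ **TxtUniBex**-*identifies* $L$ if, in addition, the limit is the same for all these $b$ and all texts for $L$.

Each of these names also denotes the collection of classes that a single machine identifies in that sense.

It is known that $\mathbf{TxtEx}\subset\mathbf{TxtUniBex}\subset\mathbf{TxtBex}$ [10].

**Definition 2** An *overgeneralization* of $\mathbf M$ on $L$ is a grammar $\mathbf M(\sigma)$ such that $\mathrm{content}(\sigma)\subseteq L\subset W_{\mathbf M(\sigma)}$. A machine with additional information *has at most $k$ overgeneralizations on $L$* if this is true of $\mathbf M(b,\cdot)$ for each $b\ge\mathrm{MinGram}(L)$.

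Thus we count distinct grammars, over all texts for $L$ together. Our lower bounds will be attained on a single text.

The next two definitions restate those of [11] so as to display the quantity we study. A finite set $D$ is *$a$-consistent* with $L$ if $D\subseteq L$ and $D\cap N_a=L\cap N_a$.

**Definition 3** [11] Let $\psi$ be a numbering and $d$ a recursive function. Let $\mathrm{Cand}(L,n)$ be the set of $j$ such that $L\cap N_n\subseteq W^\psi_j$ and $D_{d(j)}$ is $\min(\max(D_{d(j)}),n)$-consistent with $L$. For $L\neq\emptyset$, put
$$\mathrm{width}(L)=\min_{n\in L}\ \mathrm{card}(\mathrm{Cand}(L,n)).$$
The pair $(\psi,d)$ is *effectively subdiscrete* for $\mathcal L$ if the following hold.

1. Every member of $\mathcal L$ has a $\psi$-index.
2. Each infinite set has at most one $\psi$-index, and each finite set has finitely many.
3. For each nonempty $L\in\mathcal L$, some $j$ satisfies $D_{d(j)}\sqsubseteq L=W^\psi_j$.
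4. For each nonempty $L\in\mathcal L$, $\mathrm{width}(L)$ is finite.

**Definition 4** [11] Let $\psi$ be a numbering and $d$ a recursive function of two arguments. Let $\mathrm{Cand}(L,b,n)$ be the set of $j$ such that $L\cap N_n\subseteq W^\psi_j$ and, for some $\langle m,s\rangle\in W_{d(j,b)}$, the set $D_s$ is $\min(m,n)$-consistent with $L$. For $L\ne\emptyset$, put
$$\mathrm{width}(L,b)=\min_{n\in L}\ \mathrm{card}(\mathrm{Cand}(L,b,n)).$$
Say that $j$ is *marked at $m$ for $(L,b)$* if $\langle m,s\rangle\in W_{d(j,b)}$, where $D_s=L\cap N_m$. The pair $(\psi,d)$ is *weak effectively subdiscrete* for $\mathcal L$ if the following hold.

1. Every member of $\mathcal L$ has a $\psi$-index.
2. Each infinite member of $\mathcal L$ has only one $\psi$-index, and each finite member has finitely many.
3. For each nonempty $L\in\mathcal L$ and $b>\mathrm{MinGram}(L)$, some $\psi$-index of $L$ is marked at some $m$ for $(L,b)$.
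4. For each such $L$ and $b$, $\mathrm{width}(L,b)$ is finite.

*Remark:* If $D_{d(j)}\sqsubseteq L\subseteq W^\psi_j$, then $j\in\mathrm{Cand}(L,n)$ for every $n$. Likewise, if $j$ is marked for $(L,b)$ and $L\subseteq W^\psi_j$, then $j\in\mathrm{Cand}(L,b,n)$ for every $n$.

**Definition 5** **Esd** and **Wesd** consist of the classes that have a pair as in Definition 3 and Definition 4, respectively. We obtain $\mathbf{Esd}_k$ and $\mathbf{Wesd}_k$ by replacing "finite" with "at most $k$" in clause 4.

**Theorem 1** [11] $\mathbf{TxtEx}=\mathbf{Esd}$ *and* $\mathbf{TxtUniBex}=\mathbf{Wesd}$.

A machine is *conservative* on a class if, on texts for its members, it never abandons a conjecture whose language contains all the data seen.

**Theorem 2** [14] *A class is conservatively **TxtEx**-identifiable if and only if some machine **TxtEx**-identifies it with no overgeneralization on any of its members.*

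We need a normal form for machines. Let $G$ be a function of a finite set and a number. Say that $G$ *settles on $L$ at $v$* if there is an $n$ such that $G(D,t)=v$ whenever $L\cap N_n\subseteq D\subseteq L$ and $t\ge n$. Part (a) of the next lemma is the usual construction from least stabilizing sequences [6]. Part (b) arranges that invalid bounds also lead to a limit.

**Lemma 1** *(a) From a machine $\mathbf M$ one can effectively obtain a recursive $G$ which, on each $L$ that $\mathbf M$ **TxtEx**-identifies, settles at a grammar $c_L$ for $L$. Each value $G(D,t)$ equals $\mathbf M(\sigma)$ for some $\sigma$ with $\mathrm{content}(\sigma)\subseteq D$.*

*(b) If $\mathcal L\in\mathbf{TxtUniBex}$, there is a recursive $G$ of three arguments with the following property. For each $L\in\mathcal L$ and every $b$, the function $G(b,\cdot,\cdot)$ settles on $L$. For all $b\ge\mathrm{MinGram}(L)$ it settles at one and the same grammar $c_L$ for $L$.*

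PROOF. (a) Let $G(D,t)=\mathbf M(\sigma)$ for the least $\sigma$ with content in $D$ such that $\mathbf M(\tau)=\mathbf M(\sigma)$ for all $\tau\supseteq\sigma$ of length at most $t$ with content in $D$. The sequence $\#^t$ qualifies, so $G$ is total.

Suppose $\mathbf M$ identifies $L$. By [2], there is a $\sigma$ with content in $L$ such that $\mathbf M$ is constant on its extensions with content in $L$. Let $\sigma_L$ be the least one. Then $c_L=\mathbf M(\sigma_L)$ is a grammar for $L$. Each smaller sequence with content in $L$ has an extension within $L$ on which $\mathbf M$ changes its mind. Fix one such extension for each. Any $n$ that bounds the lengths and entries of these extensions and of $\sigma_L$ shows that $G$ settles at $c_L$.

(b) Let $\mathbf M$ **TxtUniBex**-identify $\mathcal L$, with final grammar $c_L$ on $L$. Obtain $G_0(b,\cdot,\cdot)$ from $\mathbf M(b,\cdot)$ by (a). Given $(b,D,t)$, let $l\le t$ be greatest such that, for some $e\le b$, the sets $D$ and $W_{e,t}$ agree below $l$. Put $G(b,D,t)=G_0(b,D\cap N_l,l)$.

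Consider arguments with $L\cap N_n\subseteq D\subseteq L$ and $t\ge n$. If $b\ge\mathrm{MinGram}(L)$, then $l$ tends to infinity with $n$, uniformly in $D$ and $t$. Hence $G(b,\cdot,\cdot)$ settles at $c_L$. Otherwise, for large $n$, we have $l=\max_{e\le b}\min(W_e\triangle L)$ and $D\cap N_l=L\cap N_l$. So $G(b,\cdot,\cdot)$ settles in this case too. ∎

## 4 Two Candidates for TxtEx

**Theorem 3** *From a machine $\mathbf M$ one can effectively obtain a pair $(\psi,d)$ that is effectively subdiscrete for the class of languages that $\mathbf M$ **TxtEx**-identifies. Every nonempty $L$ in this class has width at most two. The width is one if $L$ is infinite, or if $\mathbf M$ has no overgeneralization on $L$.*

PROOF. Take $G$ from Lemma 1(a). We follow the enumeration of each $W_c$, and start a new copy of it whenever $G$ is seen to change. The main idea is to read the largest element of a finite set as a stage. That stage will determine the only copy that can account for the set.

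For each $c$, divide the stages into consecutive intervals, the *epochs* of $c$. The first begins at $0$. An epoch that begins at $r$ consists of all $s\ge r$ such that $G$ is constant on $\mathrm{Box}(c,r,s)$. If it is finite, the next epoch begins immediately after it. The beginning of the epoch containing a given stage is computable.

A stage $s$ in the epoch beginning at $r$ is *active* for $c$ if $G(W_{c,r},r)=c$ and $W_{c,s}\not\subseteq N_r$. Its *label* is then $(c,r,\mathrm{head}_r(W_{c,s}))$. A *copy* is a triple $j=(c,r,B)$ that labels some stage. Put $B_j=B$, and let $V_j$ be the union of the sets $W_{c,s}$ over the stages with label $j$. Then $B_j\sqsubseteq V_j$. The copy $j$ *covers* a finite set $E$ if $B_j\subseteq E\subseteq V_j$.

**Claim 1** *A finite set $E$ is covered by at most one copy. The first component of that copy is $G(E,\max(E))$.*

PROOF. Let $(c,r,B)$ cover $E$. Choose a stage $s$ with this label such that $E\subseteq W_{c,s}$. Then $W_{c,r}\subseteq B\subseteq E$ and $r<\max(E)\le s$. Thus $(E,\max(E))\in\mathrm{Box}(c,r,s)$, so $c=G(E,\max(E))$. Next, $r$ is the beginning of the epoch of $c$ that contains stage $\max(E)$. Finally, $B=\mathrm{head}_r(E)$. □

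Some finite languages need indices of their own. Let $E$ be finite and nonempty, let $c=G(E,\max(E))$, and let $t\ge\max(E)$. Say that $E$ is *flagged at $t$* if

- $G(E,t)\ne c$, or
- $W_{c,t}=E$ and $t$ is not active for $c$.

Call $E$ *spare* if it is flagged at some $t$ and differs from $V_j$ for every copy $j$.

**Claim 2** *The canonical indices of the spare sets form an r.e. set.*

PROOF. Suppose $E$ is flagged at $t$ and covered by $(c,r,B)$. Let $s$ be as in the preceding proof. If $s\ge t$, then $r<\max(E)\le t\le s$. Hence $G(E,t)=c$, and $t$ is active for $c$ if $W_{c,t}=E$. This contradicts the flag, so $s<t$.

Once $E$ is flagged, we can therefore decide whether a copy covers it, and find that copy. If there is none, $E$ is spare. If the copy is $j$, then $E$ is spare exactly when $V_j$ has an element outside $E$, which is an r.e. condition. □

> **Definition of $\psi$ and $d$**
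>
> List the following entries effectively, each once. The $i$-th entry is $(W^\psi_i,D_{d(i)})$.
>
> 1. $(V_j,B_j)$, for each copy $j$.
> 2. $(E,E)$, for each spare set $E$.
> 3. $(\emptyset,\emptyset)$, and $(\{x\},\{x+1\})$ for each $x$. (The latter entries only make the list infinite.)
>
> **End of definition**

If $V_j=V_{j'}$, then both copies cover $B_j\cup B_{j'}$, so $j=j'$. Clause 2 of Definition 3 follows.

Let $\mathbf M$ identify $L\ne\emptyset$, and let $c=c_L$. Call an entry $(V,B)$ *eligible* for $n\in L$ if $B\subseteq L$ and $L\cap N_n\subseteq V$. Every candidate is eligible. We shall choose $n$ so that $L\cap N_n$ either equals $L$ or has at least two elements. Then no entry of the third kind is eligible.

*Case 1: $L$ is infinite.* Since $G$ settles on $L=W_c$, an epoch of $c$ that begins late enough never ends. So $c$ has a last epoch, beginning at some $r$, and the constant value of $G$ on its boxes is $c$. All large stages are active with label $j_L=(c,r,\mathrm{head}_r(L))$. Hence $V_{j_L}=L$, which gives clauses 1 and 3.

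Let $n\in L$ be large. If a copy $j$ is eligible, then both $j$ and $j_L$ cover $B_j\cup B_{j_L}$, so $j=j_L$. If $E$ is finite and $L\cap N_n\subseteq E\subseteq L$, then every $t\ge\max(E)$ is active for $c$ and satisfies $G(E,t)=c$. So $E$ is not spare. Thus $j_L$ is the only eligible entry.

*Case 2: $L$ is finite.* If $L$ is flagged, then it is spare or equals some $V_j$. If it is never flagged, then $G(L,\max(L))=c$, and every large stage is active for $c$. The label $j$ of such a stage has $V_j=L$. Clauses 1 and 3 hold in either event.

For $n=\max(L)$, an eligible entry is either a copy covering $L$ or the spare set $L$. By Claim 1 there are at most two. If there are two, then the copy $j$ has $L\subset V_j$. Its first component $G(L,\max(L))$ is then an overgeneralization of $\mathbf M$ on $L$. ∎

Conversely, few candidates lead to few overgeneralizations. The machine below refines the one in [11].

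**Lemma 2** *From $(\psi,d)$ one can effectively obtain a machine that **TxtEx**-identifies every class for which $(\psi,d)$ is effectively subdiscrete. It has at most $\mathrm{width}(L)-1$ overgeneralizations on each nonempty member $L$, and none on $\emptyset$.*

PROOF. Write $B_j=D_{d(j)}$. Enumerate $U_j$ by copying $W^\psi_{j,t}$ for as long as $W^\psi_{j,t}\cap N_{\max(B_j)}\subseteq B_j$. Let $U_{j,t}$ be the part enumerated by stage $t$. Then $U_j$ is finite or equals $W^\psi_j$. Also, $B_j\subseteq X\subseteq U_j$ implies $B_j\sqsubseteq X$.

On input $T[t]$, compute
$$J_t=\{j\mid(\exists u)[\,j\le u\le t\ \wedge\ B_j\subseteq\mathrm{content}(T[u])\subseteq U_{j,t}\,]\}.$$
If $J_t$ or $\mathrm{content}(T[t])$ is empty, output a fixed grammar for $\emptyset$. Otherwise take the least $j\in J_t$ that maximizes $\min(U_{j,t}\triangle\mathrm{content}(T[t]))$. Output a grammar for $U_j$ computed from $j$.

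Let $T$ be a text for a nonempty member $L$, and let $j_L$ be given by clause 3. Then $U_{j_L}=L$. The sets $J_t$ increase and eventually contain $j_L$. Choose $n$ with $\mathrm{Cand}(L,n)$ finite, and $u_0$ with $L\cap N_n\subseteq\mathrm{content}(T[u_0])$. An index that enters $J_t$ through some $u\ge u_0$ belongs to $\mathrm{Cand}(L,n)$. Any other index in $J_t$ is below $u_0$. So $J_t$ is eventually constant.

If $U_j\neq L$, the quantity being maximized is eventually a finite constant. If $U_j=L$, it tends to infinity, and for finite $L$ it eventually equals $\infty$. For infinite $L$, only $j_L$ has $U_j=L$. Hence the machine converges correctly.

An overgeneralization comes from some $j$ with $B_j\subseteq L\subset U_j$. Such a $j$ belongs to every $\mathrm{Cand}(L,n)$. So does $j_L$, and $j_L\ne j$. ∎

The following variant of the usual argument against conservative machines [1, 15] shows that one overgeneralization may be needed.

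**Proposition 1** *There is a class in **TxtEx** such that every machine that **TxtBex**-identifies it has an overgeneralization on a finite member.*

PROOF. Let $A$ be column $e$, and let $\mathbf M_e$ be the $e$-th partial recursive function of $(b,\sigma)$. Search for a $\sigma$ with $\emptyset\ne\mathrm{content}(\sigma)\subseteq A$ and $\mathrm{content}(\sigma)\subset W_{\mathbf M_e(b,\sigma)}$. Let $F$ be the content of the first one found, or $\emptyset$ if there is none. By the recursion theorem, $b$ can be chosen effectively in $e$ to exceed grammars for $A$ and $F$.

Put $F$ into the class if the search succeeds, and $A$ otherwise. On data from column $e$, a machine can conjecture $A$ until the search succeeds, and $F$ afterwards. So the class is in **TxtEx**. If $\mathbf M_e$ identifies the class, the search must succeed, and $\mathbf M_e$ overgeneralizes on $F$. ∎

**Corollary 1** *(a) $\mathbf{Esd}_1\subset\mathbf{Esd}_2=\mathbf{Esd}$, and $\mathbf{Esd}_1$ consists of the conservatively identifiable classes.*

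*(b) Every class in **TxtEx** or **TxtBex** is identifiable, in the same sense, with at most one overgeneralization on each member and none on infinite members. The number one is optimal.*

PROOF. Part (a), and part (b) for **TxtEx**, follow from Theorems 1–3, Lemma 2 and Proposition 1. For **TxtBex**, apply Theorem 3 and Lemma 2 to $\mathbf M(b,\cdot)$, effectively in $b$. ∎

## 5 Three Candidates with Additional Information

For **TxtUniBex** we cannot treat each bound separately, because an infinite language must keep one index for all bounds. Section 5.1 shows that this costs at most one more candidate, and Section 5.2 shows that the cost is unavoidable. Section 5.3 shows that the cost in overgeneralizations is unbounded.

### 5.1 The Upper Bound

**Theorem 4** *Let $\mathcal L\in\mathbf{TxtUniBex}$.*

*(a) Some pair $(\psi,d)$ witnesses $\mathcal L\in\mathbf{Wesd}_3$ and has $\mathrm{width}(L,b)\le2$ for all infinite $L\in\mathcal L$ and $b>\mathrm{MinGram}(L)$.*

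*(b) Some machine **TxtUniBex**-identifies $\mathcal L$ with at most one overgeneralization on each infinite member.*

PROOF. Take $G$ from Lemma 1(b). If an epoch of $c$ ended whenever $G(b,\cdot,\cdot)$ changed for some $b$, there might be no last epoch. We therefore let $c$ watch only the bounds in a set $R_c$, which is finite when $c=c_L$. These sets are chosen so that, among grammars that look alike up to $b$, at most one fails to watch $b$. That grammar supplies the additional candidate.

Call $c$ *plausible at $b$* if $G(c,W_{c,b},b)=c$. Let $R_{c,s}$ be the set of $b\le s$ such that

- $c$ is not plausible at $b$, or
- some $c'<c$ is plausible at $b$ and satisfies $W_{c',b}\subseteq W_{c,s}$ and $W_{c,b}\subseteq W_{c',s}$.

These finite sets are computable and increase with $s$. Let $R_c$ be their union.

Define epochs as before, with the following change. An epoch of $c$ beginning at $r$ consists of all $s\ge r$ such that $R_{c,s}=R_{c,r}$ and, for each $b\in R_{c,r}$, the function $G(b,\cdot,\cdot)$ is constant on $\mathrm{Box}(c,r,s)$.

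Denote this epoch by $(c,r)$, and let $V_{c,r}$ be the union of the sets $W_{c,s}$ over its stages. The epoch *watches* $b$ if $b\in R_{c,r}$. It is *$b$-admissible* if it does not watch $b$, or if $G(b,W_{c,r},r)=c$.

**Claim 3** *Let $L\in\mathcal L$.*

*(i) The grammar $c_L$ is plausible at all large $b$. Any other grammar for $L$ is plausible at only finitely many $b$.*

*(ii) The grammar $c_L$ has a last epoch $(c_L,r_L)$. This epoch is $b$-admissible for all $b\ge\mathrm{MinGram}(L)$, and $V_{c_L,r_L}=L$.*

*(iii) If $L$ is infinite, no other epoch $(c,r)$ has $V_{c,r}=L$.*

PROOF. (i) If $W_c=L$, then $c\ge\mathrm{MinGram}(L)$. Hence $G(c,W_{c,b},b)=c_L$ for all large $b$.

(ii) Let $c=c_L$. If $c'<c$ and $W_{c'}\ne L$, then for all large $b$ we have $W_{c',b}\not\subseteq W_c$ or $W_{c,b}\not\subseteq W_{c'}$. Together with (i), this shows that $R_c$ is finite. For each $b\in R_c$ the function $G(b,\cdot,\cdot)$ settles on $L$. So an epoch of $c$ that begins late enough never ends. If the last epoch watches some $b\ge\mathrm{MinGram}(L)$, the constant value of $G(b,\cdot,\cdot)$ on its boxes must be $c_L$.

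(iii) Such an epoch is infinite, and $W_c=L$. No $m>r$ belongs to $R_{c,m}=R_{c,r}$, so $c$ is plausible at every $m>r$. By (i), $c=c_L$. □

Put $u=\max(b,c,r)$. A finite set $B$ is a *$b$-certificate* of the epoch $(c,r)$ if the epoch is $b$-admissible and
$$W_{c,u}\subseteq B\subseteq V_{c,r},\qquad \max(B)>u,\qquad B\cap N_b\subseteq W_{c,\max(B)}.$$
This relation is r.e.

Let $E$ be finite and nonempty, and let $c=G(b,E,\max(E))$. Say that $E$ is *$b$-flagged* if, for some $t\ge\max(E)$,

- $G(b,E,t)\ne c$, or
- $W_{c,t}=E$, and $E$ is not a $b$-certificate of the epoch $(c,r)$ containing $t$.

In the second alternative $E\subseteq V_{c,r}$ holds automatically, and the other requirements on a certificate are decidable. So being $b$-flagged is also r.e.

> **Definition of $\psi$ and $d$**
>
> 1. Each epoch $(c,r)$ with $V_{c,r}\not\subseteq N_{\max(c,r)}$ receives one index $j$. Put $W^\psi_j=V_{c,r}$. Let $W_{d(j,b)}$ consist of the pairs $\langle\max(B),B\rangle$ for the $b$-certificates $B$ of the epoch.
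> 2. Each finite set $E$ receives one further index $j_E$, with $W^\psi_{j_E}=E$. Let $W_{d(j_E,b)}=\{\langle\max(E),E\rangle\}$ if $E$ is $b$-flagged, and let it be empty otherwise.
>
> **End of definition**

Every epoch with a certificate receives an index, and we identify the two. If an indexed epoch $(c,r)$ enumerates a finite set $E$, then $c,r<\max(E)$. With Claim 3, this gives clauses 1 and 2 of Definition 4.

Fix a nonempty $L\in\mathcal L$ and $b>\mathrm{MinGram}(L)$.

**Claim 4** *Let $n\in L$. Suppose that $n\ge b$, or that $L$ is finite and $n=\max(L)$. If $(c,r)\in\mathrm{Cand}(L,b,n)$, then there is a finite $E$ with $L\cap N_n\subseteq E\subseteq L$ such that $m=\max(E)$ satisfies the following.*

*(i) $m\ge n$, $m>b$, stage $m$ lies in the epoch $(c,r)$, $c$ is plausible at $m$, and $W_{c,r}\subseteq L$.*

*(ii) If the epoch watches $b$, then $c=G(b,E,m)$.*

*(iii) If it does not, then $b\notin R_{c,m}$, $c$ is plausible at $b$, and $W_{c,b}\subseteq L\cap N_b\subseteq W_{c,m}$.*

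PROOF. Let the certificate $B$ witness that $(c,r)$ is a candidate, and put $E=B\cup(L\cap N_n)$. Then $W_{c,r}\subseteq E\subseteq L$, and $E\subseteq W_{c,s}$ for some stage $s$ of the epoch. Hence $\max(b,r)<m\le s$, so $m$ lies in the epoch. It follows that $R_{c,m}=R_{c,r}\subseteq N_r$. In particular $m\notin R_{c,m}$, so $c$ is plausible at $m$. This proves (i).

Part (ii) holds because $(E,m)\in\mathrm{Box}(c,r,s)$ and the epoch is $b$-admissible.

For (iii), we have $b\le m$ and $b\notin R_{c,r}=R_{c,m}$, so $c$ is plausible at $b$. Under either hypothesis on $n$, we have $\min(\max(B),n)\ge b$. Consistency therefore gives $B\cap N_b=L\cap N_b$. The two inclusions now follow from the definition of a certificate. □

Note also that $j_E\in\mathrm{Cand}(L,b,n)$ only if $E$ is $b$-flagged and $L\cap N_n\subseteq E\subseteq L$.

*Case 1: $L$ is finite.* If $L$ is $b$-flagged, then $j_L$ satisfies clause 3. Otherwise $G(b,L,\max(L))=c_L$. Taking $t$ large in the definition of a flag, we see that $L$ is a $b$-certificate of $(c_L,r_L)$. So clause 3 holds again.

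Let $n=\max(L)$. In Claim 4 we then always have $E=L$ and $m=n$. Hence each $c$ has at most one epoch among the candidates. By (ii), at most one candidate epoch watches $b$.

Suppose that epochs of $c'$ and $c$, with $c'<c$, are both candidates and that neither watches $b$. By (iii), $c'$ is plausible at $b$, $W_{c',b}\subseteq W_{c,n}$ and $W_{c,b}\subseteq W_{c',n}$. So $b\in R_{c,n}$, contrary to (iii).

There are thus at most two candidate epochs. The only other possible candidate is $j_L$, so $\mathrm{width}(L,b)\le3$.

*Case 2: $L$ is infinite.* For all sufficiently large $n\in L$, every finite $E$ with $L\cap N_n\subseteq E\subseteq L$ has two properties. It is a $b$-certificate of $(c_L,r_L)$, and $G(b,E,t)=c_L$ for all $t\ge n$. Taking $E=L\cap N_n$ gives clause 3.

Let $n$ also exceed $b$ and $r_L$. Then no such $E$ is $b$-flagged, so no $j_E$ is a candidate. By Claim 4(i) and (ii), a candidate epoch that watches $b$ must be $(c_L,r_L)$.

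It remains to count the candidates that do not watch $b$. Let $c^*$ be the least $c$ that is plausible at $b$ and satisfies $W_{c,b}\subseteq L\cap N_b\subseteq W_c$. If there is none, there are no such candidates. Otherwise take $n$ so large that $L\cap N_b\subseteq W_{c^*,n}$. By Claim 4(iii), such a candidate $(c,r)$ has $c\ge c^*$, and $c>c^*$ would put $b$ into $R_{c,m}$. So $c=c^*$. There are three possibilities.

- If $L\not\subseteq W_{c^*}$, then no epoch of $c^*$ is a candidate for large $n$.
- If $W_{c^*}=L$ and $c^*\ne c_L$, the same holds by Claims 3(i) and 4(i).
- Otherwise $c^*=c_L$ or $W_{c^*}\supset L$. Only finitely many epochs $(c^*,r)$ then satisfy $W_{c^*,r}\subseteq L$. Take $n$ beyond the ends of the finite ones. By Claim 4(i), only an infinite epoch of $c^*$ can be a candidate, and there is at most one.

Hence $\mathrm{width}(L,b)\le2$. This proves (a).

For (b), consider an input $(b,\sigma)$. Let $t$ be the length of $\sigma$, let $c=G(b,\mathrm{content}(\sigma),t)$, and let $(c,r)$ be the epoch containing $t$. If this epoch is $b$-admissible and $W_{c,\max(b,r)}\subseteq\mathrm{content}(\sigma)$, output a grammar for $V_{c,r}$ computed from $(c,r)$. Otherwise output a grammar for $\emptyset$. On $L\in\mathcal L$, with any $b\ge\mathrm{MinGram}(L)$, this machine converges to the grammar computed from $(c_L,r_L)$.

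Suppose $L$ is infinite and $(c,r)$ yields an overgeneralization with such a bound $b$. Then the epoch is infinite, $R_c=R_{c,r}$, and $W_{c,\max(b,r)}\subseteq L\subset W_c$. If $b\in R_c$, then $G(b,D,t)=c$ for all finite $D$ with $W_{c,r}\subseteq D\subseteq L$ and all $t\geq r$. This gives $c=c_L$, which is impossible. So $b\notin R_c$, and $c$ is plausible at $b$. If $c'<c$ were two grammars of this kind, we would have $W_{c',b}\subseteq L\subseteq W_c$ and $W_{c,b}\subseteq L\subseteq W_{c'}$, and hence $b\in R_c$. So there is at most one such epoch. ∎

### 5.2 The Lower Bound

**Theorem 5** *There is a class $\mathcal L\in\mathbf{TxtUniBex}$, with subclass $\mathcal L^\infty$ of infinite members, such that*

*(a) $\mathcal L\notin\mathbf{Wesd}_2$ and $\mathcal L^\infty\notin\mathbf{Wesd}_1$;*

*(b) every machine that **TxtUniBex**-identifies $\mathcal L^\infty$ has an overgeneralization on some member of $\mathcal L^\infty$.*

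PROOF. Column $e$ is used against the $e$-th pair $(\psi,d)$, where $d$ is partial recursive. If $d(j,b)$ is undefined, we regard $W_{d(j,b)}$ as empty. Let $A$ be this column.

We make attempts for every guess $i$ at the $\psi$-index of $A$. Only one attempt for the right guess contributes to the class. Its languages will have no grammar below $i$, so a machine with bound $b$ can ignore all guesses $i>b$.

> **Attempt $(i,z)$, for $z\le i$**
>
> 1. Search for an $m$ such that $i$ is marked at $m$ for $(A,b_i)$. The same search is used for all $z$. Let $x$ be the $(z+1)$-st element of $A$ above $m$. Define $X_{i,z}=A-\{x\}$.
> 2. Search for $j\ne i$, a number $m'$, and $y,y'\in A$ with $\max(m',x)<y<y'$, such that $j$ is marked at $m'$ for $(X_{i,z},b_i)$ and $X_{i,z}\cap N_{y'}\subseteq W^\psi_j$. Define $F_{i,z}=X_{i,z}\cap N_y$.
>
> **End of attempt**

Here $b_i$ exceeds grammars for $A$ and for all $X_{i,z}$ and $F_{i,z}$ with $z\le i$. These grammars enumerate nothing until the set in question is defined. The recursion theorem provides $b_i$ effectively in $e$ and $i$.

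Call $i$ *good* if $W^\psi_i=A$ and $i$ is marked for $(A,b)$ for every $b>\mathrm{MinGram}(A)$. Put $A$ into $\mathcal L$. If there is a good $i$, take the least one. Then all $X_{i,z}$ are defined. Each of the sets $X_{i,z}$ and $F_{i,z}$ determines $z$, since $x$ is the least element of $A$ that it omits. There are $i+1$ values of $z$ and only $i$ grammars below $i$. So for some $z$, neither $X_{i,z}$ nor $F_{i,z}$ (if defined) has a grammar below $i$. For one such $z$, put $X=X_{i,z}$ into $\mathcal L$, and also $F=F_{i,z}$ if it is defined.

**Claim 5** $\mathcal L\in\mathbf{TxtUniBex}$.

PROOF. Given $b$ and a sequence of length $t$ with data from column $e$, list $A$ and all $X_{i,z}$, $F_{i,z}$ with $z\le i\le b$ that are defined within $t$ steps. Membership in these sets and inclusion between them are decidable. Among those containing the data, choose one that is minimal under inclusion. Output a grammar that depends only on the chosen set, computed from $e$, from $(e,x)$, or from a canonical index.

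If $b\ge\mathrm{MinGram}(L)$, the list converges to a finite list containing the target $L$. Eventually the listed sets that contain the data are just the listed supersets of $L$. From then on $L$ is chosen. □

(a) Suppose $(\psi,d)$ is weak effectively subdiscrete for $\mathcal L^\infty$, and consider its column. The unique $\psi$-index $i$ of $A$ is good. Since $X\cap N_m=A\cap N_m$, the index $i$ is marked for $(X,b_i)$. By clause 3, so is the $\psi$-index of $X$. The Remark after Definition 4 gives $\mathrm{width}(X,b_i)\ge2$.

The $\psi$-index of $X$ also shows that the search in Step 2 succeeds. Let $j$ be the index it finds. Both $i$ and $j$ are marked for $(F,b_i)$, and both enumerate proper supersets of $F$. If $(\psi,d)$ is weak effectively subdiscrete for all of $\mathcal L$, then an index of $F$ is marked as well. So $\mathrm{width}(F,b_i)\ge3$.

(b) Let $\mathbf M$ **TxtUniBex**-identify $\mathcal L^\infty$. Take $\psi=\varphi$ and a recursive $d$ with
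$$W_{d(p,b)}=\{\langle m,s\rangle\mid(\exists\sigma)[\mathrm{content}(\sigma)\subseteq D_s\wedge\mathbf M(b,\sigma)=p]\}.$$
In the column of this pair, the final grammar of $\mathbf M$ on $A$ is good. For the least good $i$, Step 1 yields a $\sigma$ with $\mathbf M(b_i,\sigma)=i$ and
$$\mathrm{content}(\sigma)\subseteq A\cap N_m\subseteq X\subset A=W_i.$$
Thus $i$ is an overgeneralization on $X$. ∎

Theorems 1, 4 and 5 give the following.

**Corollary 2** $\mathbf{Wesd}_1\subset\mathbf{Wesd}_2\subset\mathbf{Wesd}_3=\mathbf{Wesd}$.

### 5.3 A Hierarchy of Overgeneralizations

The count in Theorem 3 used only that the discriminating set of a candidate is contained in $L$. The count in Theorem 4 also used that it agrees with $L$ up to $b$, which a machine cannot verify from a finite part of a text. We now show that this difference is essential.

**Theorem 6** *There are classes $\mathcal L_1,\mathcal L_2,\ldots$, whose union $\mathcal L_*$ is in **TxtUniBex**, such that the following hold for each $k\ge1$.*

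*(a) $\mathcal L_k$ is **TxtUniBex**-identifiable with at most $k$ overgeneralizations on each member.*

*(b) Every machine that **TxtUniBex**-identifies $\mathcal L_k$ outputs $k$ distinct overgeneralizations on a single text for some finite $F\in\mathcal L_k$, with a single bound $b>\mathrm{MinGram}(F)$.*

*(c) If $(\psi,d)$ is weak effectively subdiscrete for $\mathcal L_k$, then there are a nonempty $F\in\mathcal L_k$ and $b>\mathrm{MinGram}(F)$ such that at least $k$ indices $j$ satisfy*
$$F\subseteq W^\psi_j\ \wedge\ (\exists\langle m,s\rangle\in W_{d(j,b)})[D_s\subseteq F].$$

*In particular, neither of the numbers counted in (b) and (c) can be bounded on $\mathcal L_*$.*

PROOF. We treat (b) and (c) together. Let $P$ be an r.e. set of triples $(b,\sigma,p)$. Call $p$ a *$P$-name* of $L$ if $W_p=L$ and the following holds: for every $b>\mathrm{MinGram}(L)$, every $\sigma$ with content in $L$ has an extension $\tau$ with content in $L$ such that $(b,\tau,p)\in P$. We use one column $e$ for each pair consisting of $k$ and an index of $P$.

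The plan is to guess names for an ascending chain of $k$ infinite languages, and to find a finite set on which all these names appear. We then collapse the chain from the top, one language at a time. Before each further step we wait until the current name has enumerated a proper superset of the finite set. The guesses are arranged in a tree.

A *node* is a sequence $\nu=((p_0,z_0),\ldots,(p_{l-1},z_{l-1}))$ such that $l\le k$, the $p_u$ are distinct, and $z_u\le\langle\nu[u],p_u\rangle$ for all $u<l$. Here $\nu[u]$ is the prefix of length $u$. Nodes of length $k$ are *leaves*, and the others are *inner*. The empty node is the *root*. The root has *weight* $0$, and a child $\nu\diamond(p,z)$ has weight $\langle\nu,p\rangle$. Only finitely many nodes have weight below a given number.

Let $A=\{\langle e,2x\rangle\mid x\in N\}$, and let $a_\nu=\langle e,2\nu+1\rangle$. During the construction, each node may *report* a finite set, at most once. Put
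$$X_\nu=A\cup\{a_\mu\mid\mu\subseteq\nu\}\cup\{a_\mu\mid\mu\text{ reports}\}.$$
Let $F$ be the report of the root, or $\emptyset$ if there is none. By the recursion theorem, the construction may use grammars $g(\nu)$ for $X_\nu$ and $f$ for $F$, effectively in $e$. For a leaf $\lambda$, let $b_\lambda=1+\max(f,g(\lambda[0]),\ldots,g(\lambda[k-1]))$.

> **Stage $s$**
>
> Consider each node with code at most $s$ that has not yet reported. Where there is a choice, take the least witness.
>
> 1. Suppose it is a leaf $\lambda=((p_0,z_0),\ldots,(p_{k-1},z_{k-1}))$. Look for $\sigma_0\subseteq\cdots\subseteq\sigma_{k-1}$ with two properties. First, each $(b_\lambda,\sigma_u,p_u)$ has appeared in $P$ within $s$ steps. Second, every number in $\sigma_{k-1}$ lies in $A$, or is $a_\mu$ for a node $\mu$ that is a proper prefix of $\lambda$ or reported before stage $s$. If they exist, $\lambda$ reports $\mathrm{content}(\sigma_{k-1})\cup\{\min(A-N_s)\}$.
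> 2. Suppose it is an inner node $\nu$. If a child $\nu\diamond(p,z)$ reported a set $E$ before stage $s$, and $E\subset W_{p,s}$, then $\nu$ reports $E$.
>
> **End of stage $s$**

**Claim 6** *If an inner node $\nu$ never reports and $W_p=X_\nu$, then no child $\nu\diamond(p,z)$ reports.*

PROOF. Suppose such a child reports $E$. Then $E$ originates at a leaf $\lambda$ extending the child, and every $\mu$ with $\nu\subset\mu\subseteq\lambda$ has reported. Hence $E\subseteq X_\lambda=X_\nu=W_p$. The inclusion is proper because $X_\nu$ is infinite. So $\nu$ eventually reports, a contradiction. □

We now specify the members of $\mathcal L_k$ in column $e$. If the root reports, $F$ is the only one.

Otherwise let $\nu_0$ be the root, and proceed as follows. Given an inner node $\nu_u$ that never reports, put $X_{\nu_u}$ into $\mathcal L_k$. If this language has no $P$-name, stop. If it has one, call it $p_u$. Since none of $\nu_0,\ldots,\nu_u$ reports, their languages form a strictly ascending chain. So $p_u$ differs from $p_0,\ldots,p_{u-1}$. Let $q=\langle\nu_u,p_u\rangle$. By Claim 6, none of the $q+1$ children $\nu_u\diamond(p_u,z)$ reports, so their languages are distinct. Let $\nu_{u+1}$ be one whose language has no grammar below $q$.

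In this way $\mathrm{MinGram}(X_{\nu_u})$ is always at least the weight of $\nu_u$.

**Claim 7** *Suppose every infinite member of $\mathcal L_k$ has a $P$-name. Then the root reports. Moreover, there are $b>\mathrm{MinGram}(F)$, sequences $\sigma_0\subseteq\cdots\subseteq\sigma_{k-1}$ with content in $F$, and distinct $p_0,\ldots,p_{k-1}$, such that $(b,\sigma_u,p_u)\in P$ and $F\subset W_{p_u}$ for all $u<k$.*

PROOF. Suppose the root never reports. Then the procedure above reaches a leaf $\lambda=\nu_k$ that never reports. We have $X_{\nu_0}\subset\cdots\subset X_{\nu_{k-1}}$, and $b_\lambda$ exceeds the minimal grammar of each of these languages. By the definition of a $P$-name, we can successively choose $\sigma_0\subseteq\cdots\subseteq\sigma_{k-1}$ with $\mathrm{content}(\sigma_u)\subseteq X_{\nu_u}$ and $(b_\lambda,\sigma_u,p_u)\in P$. Step 1 then applies to $\lambda$ at a large stage, a contradiction.

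So the root reports $F$. This report originates at a leaf $\lambda$ and passes through all its prefixes. Step 1 at $\lambda$ gives $b=b_\lambda$ and the sequences. Step 2 at $\lambda[u]$ gives $F\subset W_{p_u}$. □

For (b), let $P$ be the graph of the machine. Its final grammar on each member of $\mathcal L_k$ is a $P$-name. Apply Claim 7, and extend $\sigma_{k-1}$ to a text for $F$.

For (c), take a recursive $h$ with $W_{h(j)}=W^\psi_j$, and let
$$P=\{(b,\sigma,h(j))\mid(\exists\langle m,s\rangle\in W_{d(j,b)})[D_s\subseteq\mathrm{content}(\sigma)]\}.$$
If $j$ is the unique $\psi$-index of an infinite member, then $h(j)$ is a $P$-name of it, by clause 3. So Claim 7 applies again.

The last claim proves (a) and shows that $\mathcal L_*\in\mathbf{TxtUniBex}$.

**Claim 8** *One machine **TxtUniBex**-identifies $\mathcal L_*$ and, for each $k$, has at most $k$ overgeneralizations on each member of $\mathcal L_k$.*

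PROOF. Let $Y_\nu$ be the union of the sets $W_{g(\nu),s}$ over the stages $s$ by which $\nu$ has not reported. If $\nu$ never reports, $Y_\nu=X_\nu$. If it reports at stage $s$, then $Y_\nu\subseteq N_s$.

Consider an input $(b,\sigma)$, where $\sigma$ has length $t$ and contains data from column $e$. If the root has reported by stage $t$, output $f$. Otherwise consider the inner nodes $\nu$ of weight at most $b$ that have not reported by stage $t$ and have $a_\nu\in\mathrm{content}(\sigma)$. Choose a longest one, and output a grammar for $Y_\nu$ computed from $(e,\nu)$. If there is no such node, or there are no data, output a grammar for $\emptyset$.

*Case 1: the target is $X_{\nu_u}$.* Every valid bound $b$ is at least the weight of $\nu_u$. Only finitely many nodes $\mu$ have weight at most $b$. If $a_\mu\in X_{\nu_u}$, then $\mu$ is a prefix of $\nu_u$ or eventually reports. Hence the machine converges to its grammar for $Y_{\nu_u}=X_{\nu_u}$, whatever valid bound it is given. Each of its conjectures is for a finite set or for a subset of the target. So none is an overgeneralization.

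*Case 2: the target is $F$.* The machine converges to $f$. Suppose $F$ originates at the leaf $\lambda$ at stage $s$. If the machine conjectures $Y_\nu$, then $a_\nu\in F$. So $\nu$ is a proper prefix of $\lambda$, or it reported before stage $s$. In the second event $Y_\nu\subseteq N_s$, whereas $F\not\subseteq N_s$. Only the $k$ proper prefixes of $\lambda$ can therefore yield overgeneralizations. □

The proof of Theorem 6 is complete. ∎

## 6 Summary

Counting candidates refines the two characterizations of [11] to
$$\mathbf{Esd}_1\subset\mathbf{Esd}_2=\mathbf{TxtEx},\qquad \mathbf{Wesd}_1\subset\mathbf{Wesd}_2\subset\mathbf{Wesd}_3=\mathbf{TxtUniBex},$$
where $\mathbf{Esd}_1$ is conservative identification. The table lists the least bounds that can be achieved for every class of the given type.

| Quantity | On infinite languages | On all languages |
|---|---|---|
| Candidates, **Esd** | 1 | 2 |
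| Candidates, **Wesd** | 2 | 3 |
| Overgeneralizations, **TxtEx** | 0 (see [14]) | 1 |
| Overgeneralizations, **TxtUniBex** | 1 | no finite bound |
| Overgeneralizations, **TxtBex** | 0 | 1 |
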